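\documentclass[oribibl]{llncs}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight Bounds for Combinatorial Auctions\\ with Approximately Public Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In an auction with partially public valuations, agent $i$ values a set $S$ at $v_if(S)$, where only the number $v_i$ is private. For monotone submodular $f$, truthful mechanisms are known to come arbitrarily close to the optimal factor $1-1/e$. In applications, however, $f$ is an estimate. We ask what can be achieved when each valuation is monotone submodular and is only known to lie between $v_if$ and $Dv_if$. Algorithms still obtain $1-1/e$. We prove that for $m$ items and $1\le D\le m^{1/4000}$, the best factor of an efficient randomized truthful mechanism is $(1-1/e)/D$, up to an arbitrarily small relative error. If $f$ has curvature at most $\kappa$, it is $(1-\kappa/e)/D$. A maximal-in-range mechanism whose bundles are computed from $f$ alone is therefore optimal. The lower bound is unconditional for value oracles, and holds for valuations given by circuits unless $\mathrm{NP}=\mathrm{RP}$. It covers truthfulness in expectation and Bayesian incentive compatibility. For universally truthful mechanisms with polynomially many value queries, we also determine the order of the best factor for every $D$: it is $\Theta(1/D+\sqrt{(\log m)/m})$.
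\end{abstract}

\section{Introduction}

Submodular combinatorial auctions are a standard example of the conflict between incentives and computation. With value queries, an algorithm can find a $(1-1/e)$-approximation of the optimal welfare \cite{V08}, while every efficient truthful mechanism loses a polynomial factor \cite{D11,DV11}. Goel, Karande and Wang \cite{GKW} proposed a way around this conflict. In their model all valuations have the form $v_if(S)$ for one public function $f$. They converted any $\alpha$-approximation algorithm into a truthful mechanism with factor $\Omega(\alpha/\log n)$ in polynomial time, or $\Omega(\alpha)$ in quasi-polynomial time. Huang, Wang and Zhou \cite{HWZ} then obtained $(1-\epsilon)\alpha$ in polynomial time for every fixed $\epsilon$. Inside the model, truthfulness is thus essentially free.

What remains to be improved is the model's hypothesis. In the motivating application, $f(S)$ is the number of viewers reached by a set $S$ of television slots, estimated from a sample of households. An advertiser's own valuation will be only roughly proportional to this estimate. Indeed, the research direction proposed in \cite{GKW} is to split valuations into a common part, which the auctioneer can estimate, and an individual part. One would hope that a good estimate of the common part lets a mechanism recover some of the welfare in the individual part as well. We study this question through the following problem.

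\medskip
\noindent\textbf{\textsc{Combinatorial auctions with approximately public valuations}}: There are $n$ agents, a set $\J$ of $m$ items, a public submodular valuation\footnote{Throughout, a \emph{valuation} is a monotone set function that vanishes on the empty set.} $f$ and a number $D\ge1$. Agent $i$ has a private submodular valuation $u_i$ that is \emph{$D$-close} to $f$: for some multiplier $v_i\ge0$,
$$v_if(S)\ \le\ u_i(S)\ \le\ D\,v_if(S)\qquad\mbox{for all }S\subseteq\J .$$
We seek a truthful mechanism that chooses disjoint sets $S_1,\dots,S_n$ so as to maximize $\sum_iu_i(S_i)$.
\medskip

The case $D=1$ is the model of \cite{GKW} with submodular $f$. Since each $u_i$ is submodular, the factor $1-1/e$ is available to non-truthful algorithms for every $D$. Any further loss is caused by incentives.

\subsubsection*{Our Results and Techniques}

It is easy to lose no more than a factor $D$. One builds the range from $f$ as in \cite{GKW,HWZ} and maximizes the reported welfare over it. If $f$ has curvature at most $\kappa\in[0,1]$, this gives the factor $(1-\kappa/e-\epsilon)/D$ (Section~\ref{simple}).

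Our main result, Theorem~\ref{thm:main}, is that this cannot be improved. For $1\le D\le m^{1/4000}$, a mechanism with factor
$$\frac{1-\kappa/e+\epsilon}{D}$$
needs $\exp(m^{4/5})$ value queries, even if it is only truthful in expectation or only Bayesian incentive compatible. If valuations are given by circuits, it cannot run in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. So the loss due to computation and the loss due to the estimate multiply, and in the worst case none of the individual part can be recovered. For example, with $\kappa=1$ and $D=1.1$ the best truthful factor is about $0.575$, while algorithms obtain about $0.632$. Such a gap opens for every $D>1$.

For universally truthful mechanisms with polynomially many value queries, the factor $\Theta(1/D)$ remains optimal until $D$ reaches $\sqrt{m/\log m}$. From there on the estimate does not improve the order of the factor (Theorem~\ref{thm:univ}).

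The main difficulty is that truthfulness constrains a mechanism only on the $D$-close valuations, and $D$ may be arbitrarily near $1$. The known lower bounds change the shape of an agent's valuation freely. We instead arrange valuations $f+h$, with $0\le h\le(D-1)f$, in one cycle. The first $h$ rewards the agent for items in a small random set. Each later $h$ spreads the reward over a larger set, and is at least as large as its predecessor on every bundle that an efficient mechanism can find. The size at which the reward saturates follows a multiplicative martingale. Such a martingale keeps its mean but tends to zero, so the last reward is negligible on bundles of typical size. Adding the incentive constraints around the cycle shows that the first reward goes almost entirely uncollected. No step enlarges the reward beyond $(D-1)f$, and this is what yields the exact constant.

\subsubsection*{Future Directions}

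Our hard valuations are general submodular functions. For explicit coverage valuations, a truthful-in-expectation mechanism obtains $1-1/e$ without any estimate \cite{DRY}. We do not know whether universally truthful mechanisms must lose the factor $D$ there. Demand queries also change the picture, since they allow the factor $\Omega(1/(\log\log m)^2)$ for all $D$ \cite{AKS}. It would be interesting to find the right dependence on $D$ in that model.

\subsubsection*{Related Work}

For $D=1$ the optimal factor follows from \cite{HWZ} together with \cite{V08,MSV}. The factor $1-\kappa/e$ for optimization with bounded curvature is due to Sviridenko, Vondr\'ak and Ward \cite{SVW}. Limits on black-box reductions in asymmetric single-parameter problems appear in \cite{CIL}. Valuations that are pointwise close to a tractable class were studied from the algorithmic side in \cite{RTV}.

The closest lower bounds concern unrestricted submodular valuations. Dobzinski \cite{D11} ruled out the factor $m^{-1/2+\epsilon}$ for universally truthful mechanisms with value queries, and Qiu and Weinberg \cite{QW} found the exact order $\sqrt{(\log m)/m}$. Dughmi and Vondr\'ak \cite{DV11} ruled out $m^{-\gamma}$, for some $\gamma>0$, under truthfulness in expectation. Dobzinski and Vondr\'ak \cite{DV12} gave computational versions, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ in the case of truthfulness in expectation. These theorems do not apply to a mechanism that is truthful only near a given function. To our knowledge, no lower bound beyond the algorithmic one was known for any fixed $D$.

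We borrow several ideas from this literature. Hiding a partition in a submodular function comes from \cite{MSV}, and mixing such a function with an additive one to control curvature is as in \cite{SVW}. Amplifying a gap along nested hidden sets comes from \cite{DV11}. Replacing an oracle by a list-decodable code comes from \cite{DV12}. Summing incentive constraints around a cycle is Rochet's cyclic monotonicity \cite{R87}. The proof of Theorem~\ref{thm:univ} adapts the argument of \cite{D11}.

\medskip
\noindent\textbf{Organization}: Section~\ref{prelim} fixes the notions of truthfulness and the models of access. Section~\ref{basic} describes the submodular functions from which our instances are built. Section~\ref{simple} gives the upper bound as a warm-up, and Section~\ref{main} proves the matching lower bound. Routine verifications and the proof of Theorem~\ref{thm:univ} are in the appendices.

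\section{Preliminaries}
\label{prelim}

\subsection{Truthfulness}

A mechanism receives $f$ and a reported $D$-close valuation from each agent. It returns disjoint bundles and payments, and an agent's utility is her value minus her payment. We use three notions of truthfulness, each weaker than the one before.
\begin{enumerate}
\item \textbf{Universal truthfulness}: The mechanism is a lottery over deterministic mechanisms, in each of which no misreport ever helps an agent.
\item \textbf{Truthfulness in expectation}: No misreport raises an agent's expected utility, whatever the others report.
\item \textbf{Bayesian incentive compatibility (BIC)}: The instance also includes a finitely supported prior on $D$-close valuations. The agents are drawn from it independently, and the mechanism may draw further samples. No valuation in the support gains by reporting another, in expectation over the coins and the other, truthful, agents.
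\end{enumerate}
Let $\OPT$ be the optimal welfare. A mechanism has factor $\beta$ if its expected welfare is at least $\beta\cdot\OPT$ on every instance. In the Bayesian case we require only $\beta\cdot\E[\OPT]$, with both expectations taken over the prior as well. A lower bound for BIC thus applies to all three notions. We assume neither individual rationality nor non-negative payments.

\subsection{Access to the Valuations}

In the \emph{oracle model}, the function $f$, the reports and the samples are accessed through value queries. We count the worst-case number of queries, and computation is free. In the \emph{circuit model}, each of these functions is given by a Boolean circuit with rational output, and the prior is given by a circuit that samples such circuits. An agent then holds a circuit, and a misreport is the submission of a different one.

\section{Notations and Basic Properties}
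\label{basic}

We write $x_+=\max\{x,0\}$, and $\log$ is to base $2$. A submodular valuation $f$ has \emph{curvature at most $\kappa$} if $f(\J)-f(\J\setminus\{j\})\ge(1-\kappa)f(\{j\})$ for all $j$. Thus $\kappa=0$ means that $f$ is additive, and $\kappa=1$ is no restriction. Submodular valuations are closed under non-negative combinations, under the restriction $S\mapsto S\cap B$, and under composition with a non-decreasing concave function that vanishes at $0$.

Put $\Delta=m^{9/10}$. For a coloring $\chi$ of $\J$ with $L$ colors and a set $S$, let $x_c=x_c(S)$ be the number of items of color $c$ in $S$.

\begin{definition}[Balanced set]
A set $S$ is \emph{$\chi$-balanced} if $\bigl|x_c-|S|/L\bigr|\le\Delta$ for every color $c$.
\end{definition}

For a fixed $S$ and a uniformly random $\chi$, Hoeffding's inequality gives
\begin{equation}
\label{eq:hoeffding}
\Pr[S\mbox{ is not $\chi$-balanced}]\ \le\ 2L\exp(-2m^{4/5}).
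\end{equation}
The next lemma builds valuations whose values on balanced sets do not reveal the coloring.

\begin{lemma}
\label{lem:gadget}
Let $a\ge8\Delta$ and $\sigma>0$. Let $R:[0,\infty)\to[0,\infty)$ be convex, non-increasing and Lipschitz, with $R(3La/4)=0$. Suppose that its right derivative satisfies $-R'(y)\ge R(y)/\sigma$ for $y\ge a$. Then
$$P(S)\ =\ R(0)-R\Bigl(\sum_c\min\{x_c,a\}\Bigr)\prod_c\Bigl(1-\frac{(x_c-a)_+}{\sigma}\Bigr)_+$$
is a submodular valuation, and $P(S)=R(0)-R(|S|)$ for every $\chi$-balanced $S$.
\end{lemma}
\begin{proof}
View $P$ as a function of a real vector $x\ge0$, and put $y=\sum_c\min\{x_c,a\}$. Its right partial derivative in $x_c$ is
$$\lambda_c(x)\prod_{c'\ne c}\Bigl(1-\frac{(x_{c'}-a)_+}{\sigma}\Bigr)_+,\qquad
\lambda_c(x)=\begin{cases}-R'(y)&\mbox{if }x_c<a,\\ R(y)/\sigma&\mbox{if }a\le x_c<a+\sigma,\\ 0&\mbox{otherwise.}\end{cases}$$
Each of the three expressions is non-negative and non-increasing in $y$. When $x_c\ge a$ we have $y\ge a$, and then the first is at least the second. Hence the partial derivative is non-negative and non-increasing in every coordinate. Integrating it over unit intervals shows that $P$ is monotone and submodular.

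Now let $S$ be balanced. If all $x_c\le a$, then $y=|S|$ and the product equals $1$. Otherwise all $x_c\ge a-2\Delta\ge3a/4$. In that case $|S|\ge y\ge3La/4$, so $R(y)=R(|S|)=0$.\qed
\end{proof}

Our martingale is built from the random variable $Z$ that equals $1/2$ with probability $1/3$ and $5/4$ with probability $2/3$. It satisfies
\begin{equation}
\label{eq:Z}
\E[Z]=1,\qquad \rho:=\E\bigl[\sqrt Z\bigr]=0.98105\ldots<2^{-0.027}.
\end{equation}

\begin{lemma}
\label{lem:step}
For every coloring $\chi$ with $8$ colors and every $s\ge32\Delta$, there is a submodular valuation $G^\chi_s$ such that $G^\chi_s(S)\le|S|$ for all $S$, and
$$G^\chi_s(S)=\begin{cases}\min\{|S|,s\}&\mbox{if $S$ is monochromatic,}\\ \E\min\{|S|,sZ\}&\mbox{if $S$ is $\chi$-balanced.}\end{cases}$$
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gadget} with $R(y)=s-\E\min\{y,sZ\}$, $a=s/4$ and $\sigma=3s/4$. On $[s/4,s/2)$ we have $-R'=1$ and $R\le3s/4$. On $[s/2,5s/4)$ we have $-R'=2/3$ and $R\le s/2$. From $5s/4$ on, $R$ vanishes, and $3La/4=3s/2$. So the hypotheses hold, which settles the balanced case.

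A monochromatic set of size $x\le a$ has value $x$. For $x>a$ its value is $s-\sigma(1-(x-a)/\sigma)_+=\min\{x,s\}$, since $R(a)=\sigma$. Singletons have value $1$, so submodularity gives $G^\chi_s(S)\le|S|$.\qed
\end{proof}

\section{A Simple $\frac{(1-\epsilon)\alpha}{D}$-factor Mechanism}
\label{simple}

Vector-fitting \cite{GKW}, in the nearly lossless form due to \cite{HWZ}, extends directly to our problem. We include the argument for completeness.

\begin{theorem}
\label{thm:upper}
Suppose a black box finds an $\alpha$-approximate maximizer of $\sum_iw_if(S_i)$ for any given $\mathbf w\ge0$. For every $\epsilon\in(0,1/2)$ there is a universally truthful mechanism with factor $(1-\epsilon)\alpha/D$ on $D$-close valuations. It uses $(n/\epsilon)^{O(1/\epsilon)}\cdot\mathrm{poly}(m)$ time and calls to the black box.
\end{theorem}
\begin{proof}
Let $b=1+\epsilon$, $H=\lceil\log_b(n/\epsilon)\rceil$ and $W=\{\lceil b^j\rceil:j\ge0\}\cap[n]$. Let $\mathbf 1_N$ be the indicator vector of the first $N$ agents. Run the black box on all vectors
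$$\mathbf w=\sum_{t=0}^H(b^{-t}-b^{-t-1})\,\mathbf 1_{N_t},\qquad N_0\le\dots\le N_H\mbox{ in }W .$$
There are at most $2^{H+1+|W|}=(n/\epsilon)^{O(1/\epsilon)}$ of them. The range consists of the resulting allocations and all their permutations. We maximize the reported welfare over the range by solving one weighted matching problem per allocation, and charge VCG payments. The range does not depend on the reports, so this is universally truthful.

For the analysis, relabel and rescale so that $1=v_1\ge\dots\ge v_n$. Let $V=\sum_iv_if(S_i)$ be the maximum of this sum, attained with $f(S_1)\ge\dots\ge f(S_n)$. Then $\OPT\le DV$. Let $N_t^*=|\{i:v_i\ge b^{-t}\}|$, and round it down to $N_t\in W$, so that $N_t\ge N^*_t/b$. Let $\mathbf w^*$ and $\mathbf w$ be the corresponding vectors. Then $w_i\le v_i$ and $w_i^*\ge v_i/b-\epsilon/n$. Since the values $f(S_i)$ are sorted and at most $V$,
$$\sum_iw_if(S_i)\ \ge\ \frac1b\sum_iw^*_if(S_i)\ \ge\ \frac1b\Bigl(\frac1b-\epsilon\Bigr)V\ \ge\ (1-3\epsilon)V .$$
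As $u_i\ge w_if$, the allocation computed for $\mathbf w$ has expected welfare at least $\alpha(1-3\epsilon)\OPT/D$. Finally replace $\epsilon$ by $\epsilon/3$.\qed
\end{proof}

A submodular valuation of curvature at most $\kappa$ can be maximized over a matroid to within $1-\kappa/e-\epsilon$, in randomized polynomial time with value queries \cite{SVW}. The function $\sum_iw_if(S_i)$ on agent--item pairs inherits the curvature bound of $f$, and the allocations form a partition matroid. So Theorem~\ref{thm:upper} gives the factor $(1-\kappa/e-\epsilon)/D$ in polynomial time, for every fixed $\epsilon>0$ and in both models.

\section{The Main Result}
\label{main}

\begin{theorem}
\label{thm:main}
Fix $\kappa\in[0,1]$ and $\epsilon\in(0,1)$, and let $1\le D=D(m)\le m^{1/4000}$. Consider a BIC mechanism with factor $(1-\kappa/e+\epsilon)/D$ for all public functions of curvature at most $\kappa$ and $D$-close submodular valuations.
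\begin{enumerate}
\item In the oracle model, it makes more than $\exp(m^{4/5})$ queries whenever $m$ is a sufficiently large power of $4$.
\item In the circuit model, it does not run in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Here $\kappa$ and $D(m)$ are rational, and $D(m)$ is computable in time $\mathrm{poly}(m)$.
\end{enumerate}
In the hard instances all multipliers equal $1$, each $u_i-f$ is a submodular valuation, and $n$ depends only on $\epsilon$ and $D$.
\end{theorem}

Call a mechanism \emph{efficient} if it makes polynomially many queries in the oracle model, or runs in polynomial time in the circuit model. In the latter case we assume $\mathrm{NP}\ne\mathrm{RP}$. The two extreme values of $\kappa$ give the following.

\begin{corollary}
For submodular $f$ and every fixed rational $D\ge1$, the supremum of the factors of efficient mechanisms is $(1-1/e)/D$, under each of the three notions of truthfulness.
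\end{corollary}

\begin{corollary}
For additive $f$ and every fixed rational $D\ge1$, this supremum is $1/D$. It is attained by selling all items together in a second-price auction.
\end{corollary}

The last claim holds because $\OPT\le D\max_iv_if(\J)\le D\max_iu_i(\J)$ when $f$ is additive.

\subsection{Constructing the Instance}

\noindent\textbf{Overview}: The public function hides a coloring $\chi_0$, which accounts for the factor $1-\kappa/e$. Almost every agent also has a private set $B_0$, whose items are worth about $D$ times their public value to her. This accounts for the factor $1/D$. The remaining agents are rare, and their valuations complete the cycle described in the introduction.

\medskip
\noindent\textbf{Parameters}: Let $K\ge20/\epsilon$ be a power of $2$, and put $\delta=1/K$ and $L_0=2K^2$. Choose $d_0$ so that
\begin{equation}
\label{eq:d0}
K^3\sqrt{d+1}\ \le\ 2^{d/500}\qquad\mbox{for all }d\ge d_0 .
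\end{equation}
Set
$$d=\max\{d_0,\lceil60\log D\rceil\},\qquad n=16^d,\qquad k=\frac mn,\qquad p=\frac{\delta}{(d+1)D}.$$
For large $m$, the bound $D\le m^{1/4000}$ gives $m\ge2^{60d}$, and hence $k\ge4^d\Delta$. From $D\le2^{d/60}$, \eqref{eq:Z} and \eqref{eq:d0} we get
\begin{equation}
\label{eq:small}
\rho^d\sqrt{K/p}\ \le\ \frac{\delta^2}{D}\qquad\mbox{and}\qquad\frac{d+1}{pm}\ \le\ \frac{\delta^2}{D}.
\end{equation}
Indeed, the first inequality says that $K^3\sqrt{d+1}\,\rho^dD^{3/2}\le1$, and $\rho^dD^{3/2}\le2^{-d/500}$. The second says that $K^3(d+1)^2D^2\le m$.

\medskip
\noindent\textbf{The public function}: Let $\chi_0$ be a uniformly random coloring with $L_0$ colors. Let $P$ be the function of Lemma~\ref{lem:gadget} for $\chi_0$, with $R(y)=(1-y/(Kk))_+^K$, $a=\delta k$ and $\sigma=k$. Define
$$f(S)=(1-\kappa)\frac{|S|}{k}+\kappa P(S),\qquad \Phi(t)=(1-\kappa)\frac tk+\kappa\bigl(1-R(t)\bigr).$$

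\begin{lemma}
\label{lem:public}
The function $f$ is a submodular valuation of curvature at most $\kappa$. Moreover:
\begin{enumerate}
\item[(a)] $\Phi$ is concave and non-decreasing, $\Phi(t)\le t/k$, $\Phi(Kk)\ge1$ and $\Phi(k)\le1-\kappa/e+\delta$.
\item[(b)] $(1-\delta)\Phi(|S|)\le f(S)\le\Phi(|S|)+1$ for all $S$, and $f(S)=\Phi(|S|)$ if $S$ is $\chi_0$-balanced.
\item[(c)] $f(S)\ge1-2\delta$ if $S$ is monochromatic and $|S|\ge(1-\delta)k$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:public}.\qed
\end{proof}

\noindent\textbf{The prior}: A \emph{type} consists of a level $\ell\in\{0,\dots,d+1\}$ and colorings $\chi_1,\dots,\chi_d$ of $\J$ with colors $0,\dots,7$. These are drawn independently. The colorings are uniform, and each level $\ell\ge1$ has probability $p$. Level $0$ therefore has probability $1-\delta/D$. For $0\le\ell\le d$ let
$$B_\ell=\{j\in\J:\ \chi_{\ell+1}(j)=\dots=\chi_d(j)=0\},$$
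so that $B_0\subseteq B_1\subseteq\dots\subseteq B_d=\J$.

Let $Z_1,\dots,Z_d$ be independent copies of $Z$, and put $s_\ell=Kk\,Z_1\cdots Z_\ell$. These variables are not part of the type. They only occur inside the expectations below. Note that $s_\ell\ge Kk2^{-d}\ge32\Delta$. With $\Psi=\min\{\Phi,1\}$, define
\begin{align*}
g_\ell(S)&=\Psi\bigl(\E\min\{|S\cap B_\ell|,\,s_\ell\}\bigr)&&(0\le\ell\le d),\\
h_0(S)&=\min\{f(S\cap B_0),\,1\},\\
h_\ell(S)&=\Psi\bigl(\E\,G^{\chi_\ell}_{s_{\ell-1}}(S\cap B_\ell)\bigr)&&(1\le\ell\le d),\\
h_{d+1}(S)&=g_d(S).
\end{align*}
A type of level $\ell$ has the valuation $u^\ell$, where
$$u^0=f+(1-2\delta)(D-1)\,h_0,\qquad u^\ell=f+(1-\delta)(D-1)\,h_\ell\quad(\ell\ge1).$$

\begin{lemma}
\label{lem:chain}
Each $h_\ell$ is a submodular valuation with values in $[0,1]$, and $f\le u^\ell\le Df$. For $0\le\ell\le d$ we have $h_{\ell+1}\ge g_\ell$ everywhere, and $h_\ell(S)=g_\ell(S)$ whenever $S\cap B_\ell$ is $\chi_\ell$-balanced.
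\end{lemma}
\begin{proof}
Submodularity follows from the closure properties in Section~\ref{basic}. Clearly $h_0\le f$. For $\ell\ge1$ we have $h_\ell(S)\le\Phi(|S|)$, so $(1-\delta)h_\ell\le f$ by Lemma~\ref{lem:public}(b). This gives $f\le u^\ell\le Df$.

For $\ell<d$, the set $S\cap B_\ell$ is a subset of $S\cap B_{\ell+1}$ that is monochromatic under $\chi_{\ell+1}$. By monotonicity and Lemma~\ref{lem:step},
$$G^{\chi_{\ell+1}}_{s_\ell}(S\cap B_{\ell+1})\ \ge\ \min\{|S\cap B_\ell|,s_\ell\}.$$
Hence $h_{\ell+1}\ge g_\ell$. For $\ell=d$ this holds by definition.

Now let $S\cap B_\ell$ be $\chi_\ell$-balanced. For $\ell\ge1$ the equality follows from Lemma~\ref{lem:step}, because $s_\ell=s_{\ell-1}Z_\ell$. For $\ell=0$ we have $h_0(S)=\Psi(|S\cap B_0|)$. This equals $g_0(S)$, because $\Psi$ is constant from $s_0=Kk$ on.\qed
\end{proof}

From now on, probabilities are taken over $\chi_0$, the $n$ independent types, and the mechanism's coins and samples.

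\begin{lemma}
\label{lem:opt}
$\E[\OPT]\ge(1-6\delta)Dn$.
\end{lemma}
\begin{proof}
Assign $n/L_0$ agents to each color of $\chi_0$. Call an agent eligible for item $j$ if she is assigned to the color $\chi_0(j)$ and her set $B_0$ contains $j$. Give each item to a uniformly random eligible agent, if there is one. There is none with probability
$$(1-8^{-d})^{n/L_0}\ \le\ \exp(-2^d/L_0)\ \le\ \delta/2 .$$
Items are independent and agents are symmetric. So the size of an agent's bundle $A$ is binomial, with mean between $(1-\delta/2)k$ and $k$. By Chebyshev's inequality, $|A|<(1-\delta)k$ with probability at most $4/(\delta^2k)\le\delta$.

With probability at least $1-2\delta$, therefore, the agent has level $0$ and $|A|\ge(1-\delta)k$. The set $A$ is monochromatic and lies in her $B_0$. By Lemma~\ref{lem:public}(c), her value is then at least $(1-2\delta)^2D$. Finally, $(1-2\delta)^3\ge1-6\delta$.\qed
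\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Consider an agent of level $\ell$ who receives the bundle $S$. We say that she \emph{exposes a coloring} if $S$ is not $\chi_0$-balanced, or if $\ell\le d$ and $S\cap B_\ell$ is not $\chi_\ell$-balanced. Let $\xi$ be the probability that some agent exposes a coloring. The next lemma is the only place where incentives are used, and it holds regardless of running time.

\begin{lemma}
\label{lem:cycle}
A BIC mechanism with $\xi\le1/m$ has expected welfare at most $(1-\kappa/e+5\delta)n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:public} and the concavity of $\Phi$, the public parts of the valuations contribute
$$\E\sum_if(S_i)\ \le\ n\Phi(k)+n\xi\ \le\ (1-\kappa/e+2\delta)n .$$
This finishes the proof if $D=1$, so let $D>1$. The private parts $u_i-f$ of agents with positive level contribute at most $n(\delta/D)(D-1)\le\delta n$. It remains to bound the private parts at level $0$ by $2\delta n$.

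Fix an agent and draw her colorings. Let $S^\ell$ and $\pi^\ell$ be her bundle and payment when she reports the type with these colorings and level $\ell$. Read levels modulo $d+2$. At level $\ell+1$ she does not gain by reporting level $\ell$, so
$$\E\bigl[u^{\ell+1}(S^{\ell+1})-\pi^{\ell+1}\bigr]\ \ge\ \E\bigl[u^{\ell+1}(S^\ell)-\pi^\ell\bigr].$$
When we add these $d+2$ inequalities, the payments cancel:
\begin{equation}
\label{eq:cycle}
\sum_{\ell=0}^{d+1}\E\left[\frac{u^{\ell+1}(S^\ell)-u^\ell(S^\ell)}{D-1}\right]\ \le\ 0 .
\end{equation}
For $\ell\le d$, let $I_\ell$ be the indicator that $S^\ell\cap B_\ell$ is not $\chi_\ell$-balanced. Every level has probability at least $p$, so $\E[I_\ell]\le\xi/p$. Lemma~\ref{lem:chain} gives $h_{\ell+1}(S^\ell)\ge h_\ell(S^\ell)-I_\ell$. The fraction in \eqref{eq:cycle} is therefore at least
$$\begin{cases}\delta h_0(S^0)-I_0&\mbox{for }\ell=0,\\ -I_\ell&\mbox{for }1\le\ell\le d,\\ -g_d(S^{d+1})&\mbox{for }\ell=d+1.\end{cases}$$
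Together with \eqref{eq:small}, this yields
\begin{equation}
\label{eq:first}
\delta\,\E[h_0(S^0)]\ \le\ \frac{\delta^2}{D}+\E[g_d(S^{d+1})].
\end{equation}

We now bound the last term. Since $\Psi(t)\le t/k$ and $\min\{x,y\}\le\sqrt{xy}$, every set $S$ satisfies
$$g_d(S)\ \le\ \frac{\sqrt{|S|}\ \E\sqrt{s_d}}{k}\ =\ \rho^d\sqrt{\frac{K|S|}{k}} .$$
Each agent has level $d+1$ with probability $p$, and at most $m$ items are allocated. So the average of $\E|S^{d+1}|$ over the $n$ agents is at most $k/p$. By Jensen's inequality and \eqref{eq:small}, the average of $\E[g_d(S^{d+1})]$ is at most $\rho^d\sqrt{K/p}\le\delta^2/D$.

By \eqref{eq:first}, the average of $\E[h_0(S^0)]$ is now at most $2\delta/D$. The private parts at level $0$ thus contribute at most $(D-1)\cdot2\delta n/D\le2\delta n$.\qed
\end{proof}

Since $\delta\le\epsilon/20$, we have
$$\frac{1-\kappa/e+5\delta}{1-6\delta}\ <\ 1-\kappa/e+\epsilon .$$
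The mechanism of Theorem~\ref{thm:main} attains its factor for each $\chi_0$, and hence on average over $\chi_0$. Lemmas~\ref{lem:opt} and~\ref{lem:cycle} therefore force
\begin{equation}
\label{eq:expose}
\xi\ >\ 1/m .
\end{equation}
We show that an efficient mechanism cannot satisfy \eqref{eq:expose}.

\medskip
\noindent\textbf{The oracle model}: Suppose the mechanism makes at most $q$ queries. First fix all random choices other than $\chi_0$. Consider the modified run in which each evaluation $f(T)$, in any oracle, is replaced by $\Phi(|T|)$. We abort this run if it exceeds $q$ queries. It does not depend on $\chi_0$. It evaluates $f$ on at most $2q$ sets, and its output determines at most $2n$ sets of the form $S$ or $S\cap B_0$. If all these sets are $\chi_0$-balanced, then the true run is identical and does not expose $\chi_0$.

Next take an agent of level $\ell\in\{1,\dots,d\}$, and fix all random choices other than her $\chi_\ell$. This fixes her $B_\ell$ and $g_\ell$. Replace $h_\ell$ by $g_\ell$ in her oracle. The modified run does not depend on $\chi_\ell$. Her queries and her bundle determine at most $q+1$ sets $S\cap B_\ell$. If these are $\chi_\ell$-balanced, then by Lemma~\ref{lem:chain} the true run is identical and does not expose her $\chi_\ell$.

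By \eqref{eq:hoeffding} and a union bound,
$$\xi\ \le\ (n+1)(2q+2n)\cdot2L_0\exp(-2m^{4/5}).$$
For $q\le\exp(m^{4/5})$ and large $m$, this contradicts \eqref{eq:expose}.

\medskip
\noindent\textbf{The circuit model}: Following \cite{DV12}, we let a hidden coloring encode a satisfying assignment. Identify a set of $L$ colors with $\mathbb F_2^{\log L}$. We use a standard concatenated code.

\begin{lemma}
\label{lem:code}
Let $m\ge(100N)^{10}$ be a power of $4$, and let $L\le\sqrt m$ be a power of $2$. There is a map $C$ from $\{0,1\}^N$ to colorings of $\J$ with $L$ colors, and a decoder, both deterministic and running in time $\mathrm{poly}(m)$, with the following property. Given a coloring $r$ and a set $T$, the decoder outputs a list containing every $\omega$ for which $T$ is not $(C(\omega)+r)$-balanced.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:code}.\qed
\end{proof}

Let $\varphi$ be a formula in $N$ variables with exactly one satisfying assignment $\omega$. The pair $(\varphi,r)$ describes the coloring $\chi=C(\omega)+r$, which is uniform if $r$ is. From this pair we can evaluate our instances of Lemma~\ref{lem:gadget} on any set $T$ in polynomial time, as follows. Run the decoder on $(r,T)$ and test each string on the list against $\varphi$. If $\omega$ appears, compute $\chi$ and use the definition. If it does not, then $T$ is balanced and the value is $R(0)-R(|T|)$.

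Take a sufficiently large $m=\mathrm{poly}(N)$ as in Lemma~\ref{lem:code}. Describe $\chi_0$ by a pair $(\varphi,r)$. In a type of level $\ell\in\{1,\dots,d\}$, describe $\chi_\ell$ by such a pair with a fresh $r$. List all other colorings explicitly. The set $B_\ell$ is then explicit, and $s_\ell$ takes at most $d+1$ values. So $f$ and all valuations have circuits of polynomial size. We can sample these circuits, and build a sampler for the prior, without knowing $\omega$.\footnote{To sample with fair coins, round $p$ down to a power of $2$. Replacing $K^3$ by $2K^3$ in \eqref{eq:d0} preserves \eqref{eq:small}, and the rest of the proof uses only $p\le\delta/((d+1)D)$.}

For fixed $\varphi$, the circuit of an agent is a function of $\chi_0$ and her type, and these have the distribution analyzed above. Hence \eqref{eq:expose} holds. Run the mechanism, and apply the decoder to the at most $2n$ sets in the definition of exposure. With probability more than $1/m$, one of the lists contains $\omega$.

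Repeating this $O(m)$ times finds the satisfying assignment of a uniquely satisfiable formula with constant probability. On an arbitrary formula we impose the same time bound, and accept only after verifying an assignment. By the theorem of Valiant and Vazirani \cite{VV}, such an algorithm implies $\mathrm{NP}=\mathrm{RP}$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Coarse Estimates}

The factor $1/D$ cannot remain optimal for all $D$. A deterministic truthful mechanism of \cite{QW} obtains $\Omega(\sqrt{(\log m)/m})$ for arbitrary submodular valuations with polynomially many value queries. Under universal truthfulness, the better of that mechanism and Theorem~\ref{thm:upper} is always optimal up to a constant.

\begin{theorem}
\label{thm:univ}
For all $m\ge2$, $D\ge1$ and $q\ge m$ there are $n$ and $k$ with the following property. For $f(S)=\min\{|S|,k\}$, every universally truthful mechanism for $n$ agents with $D$-close submodular valuations that makes at most $q$ value queries has factor $O\bigl(1/D+\sqrt{(\log q)/m}\bigr)$.
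\end{theorem}
\begin{proof}
See Appendix~\ref{app:univ}.\qed
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:public}}
\label{app:public}

The function $R(y)=(1-y/(Kk))_+^K$ is convex and satisfies $R(y)/k\le-R'(y)\le1/k$. It vanishes at $3L_0a/4=3Kk/2$, and $a=\delta k\ge8\Delta$. So Lemma~\ref{lem:gadget} applies. It shows that $f$ is a submodular valuation and equals $\Phi(|S|)$ on balanced sets. Every marginal value of $f$ is at least $(1-\kappa)/k$, and $f(\{j\})\le1/k$. Hence the curvature is at most $\kappa$. The first three claims of (a) are immediate, and $f(S)\le\Phi(|S|)+1$ because $P\le1$.

For $0\le t\le K$, the bound $(1+t/K)^K\le e^t$ and Bernoulli's inequality give
$$(1-t/K)^K\ \ge\ e^{-t}(1-t^2/K^2)^K\ \ge\ e^{-t}(1-\delta t^2).$$
For $t>K$ the last expression is negative. Since $t^2\le e^t-1$, we obtain
\begin{equation}
\label{eq:exp}
1-R(tk)\ \le\ (1+\delta)(1-e^{-t})\qquad\mbox{for all }t\ge0 .
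\end{equation}
Taking $t=1$ completes (a).

We have $R(y)\le e^{-y/k}$ and $(1-z/k)_+\le e^{-z/k}$, so $P(S)\ge1-e^{-|S|/k}$. By \eqref{eq:exp}, $\Phi(|S|)\le(1+\delta)f(S)$. This completes (b).

For a set $S$ as in (c), we have $P(S)\ge1-(1-(|S|-\delta k)/k)_+\ge1-2\delta$ and $|S|/k\ge1-\delta$. Hence $f(S)\ge1-2\delta$.\qed

\section{Proof of Lemma~\ref{lem:code}}
\label{app:code}

We use the algorithm of Guruswami and Sudan \cite{GS}. Given $M$ distinct points of $\mathbb F_Q^2$, it lists all polynomials of degree at most $N$ whose graph contains more than $\sqrt{NM}$ of them. It runs deterministically in time polynomial in $M$ and $Q$.

Let $Q=\sqrt m$, and identify $\J$ with $\mathbb F_Q^2$. Fix a surjective $\mathbb F_2$-linear map $\tau:\mathbb F_Q\to\mathbb F_2^{\log L}$. Regard $\omega$ as the coefficient vector of a polynomial over $\mathbb F_Q$, and define
$$C(\omega)(x,y)=\tau\bigl(y\,\omega(x)\bigr).$$
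Put $\eta=\Delta/m=Q^{-1/5}$. For each nonzero $\lambda\in\mathbb F_2^{\log L}$, the decoder computes
$$A_\lambda(x,z)=\frac1Q\sum_{y:\,(x,y)\in T}(-1)^{\lambda\cdot r(x,y)+\lambda\cdot\tau(yz)}\qquad(x,z\in\mathbb F_Q).$$
It then runs the algorithm of \cite{GS} on the points $(x,z)$ with $|A_\lambda(x,z)|\ge\eta/2$. As $z$ varies, the maps $y\mapsto(-1)^{\lambda\cdot\tau(yz)}$ run through the additive characters of $\mathbb F_Q$. Parseval's identity gives $\sum_zA_\lambda(x,z)^2\le1$, so there are $M\le4Q/\eta^2$ such points.

Suppose that $T$ is not balanced for $\chi=C(\omega)+r$. By Fourier inversion,
$$x_c(T)-\frac{|T|}{L}\ =\ \frac1L\sum_{\lambda\ne0}(-1)^{\lambda\cdot c}\sum_{j\in T}(-1)^{\lambda\cdot\chi(j)} .$$
So for some $\lambda\ne0$ the inner sum exceeds $\Delta$ in absolute value. Equivalently, $|\sum_xA_\lambda(x,\omega(x))|>\eta Q$. Since $|A_\lambda|\le1$, the graph of $\omega$ contains at least $\eta Q/2$ of the selected points. This is more than $\sqrt{NM}$, because $\eta^4Q=m^{1/10}>16N$. Hence $\omega$ is listed.\qed

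\section{Proof of Theorem~\ref{thm:univ}}
\label{app:univ}

We use the structured submenus and bonus valuations of \cite{D11}. They stay $D$-close to $f$ only for bundles whose size is within a factor $D/2$ of $k$, so bundles of other sizes are handled separately.

The claim is trivial unless $m\ge16$, $D\ge4$ and $\log q\le m/4$. By restricting the domain we may assume $D\le\sqrt m$. Let $n=\lfloor\sqrt{m/\log q}\rfloor$ and $k=\lfloor m/n\rfloor$, so that $k\ge\max\{D,8\}$. Each agent independently draws a set $B$ that contains each item independently with probability $1/n$. She has the $D$-close valuation
$$u_B(S)=f(S)+|S|/m+(D-2)f(S\cap B).$$
Give each item to a random agent whose set contains it, if there is one. Each bundle size is then binomial with mean at least $(1-1/e)k$, so it is at least $k/2$ with probability at least $1/2$. Thus $\E[\OPT]=\Omega(Dm)$. It suffices to show that every deterministic truthful mechanism with $q$ queries has expected welfare $O(m+D\sqrt{m\log q})$.

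\medskip
\noindent\textbf{Few bundles have medium size}: Fix an agent and the valuations of the others. By truthfulness, each bundle $S$ that she can obtain has a fixed price $\pi(S)$, and she receives a bundle of maximum utility from this menu. Let $\mathcal F$ be the family of bundles with size in $[2k/D,\,kD/2]$ that she receives for some $u_B$.

Prices in $\mathcal F$ differ by at most $Dk$. Because of the term $|S|/m$, a menu bundle that strictly contains some $S\in\mathcal F$ costs at least $\pi(S)+1/m$. Split $\mathcal F$ into at most $m(3Dkm+1)$ classes, each having a common size and prices within $1/(3m)$ of one another. We claim that each class $\mathcal S$ has at most $q+1$ members.

Let $t\ge2$ be the common size in $\mathcal S$. Choose $\Lambda$ so that $\Lambda2^{-m}$ exceeds $1$ and all price differences in the menu. Define
$$w(S)=\begin{cases}\Lambda|S|&\mbox{if }|S|<t,\\ \Lambda t-1/(2m)&\mbox{if }S\in\mathcal S,\\ \Lambda t&\mbox{if $S$ strictly contains a member of }\mathcal S,\\ \Lambda(t-2^{-|S|})&\mbox{otherwise.}\end{cases}$$
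For $A\in\mathcal S$, let $w_A$ agree with $w$ except that $w_A(A)=\Lambda t$. For each of these functions, the marginal value of an item at a set $S$ is:
\begin{enumerate}
\item equal to $\Lambda$ if $|S|\le t-2$, and in $[\Lambda/2,\Lambda]$ if $|S|=t-1$;
\item in $[\Lambda2^{-|S|-1},\Lambda2^{-|S|}]$ if $|S|\ge t$ and $S$ contains no member of $\mathcal S$;
\item in $[0,\Lambda2^{-m}]$ if $S\in\mathcal S$, and zero if $S$ strictly contains a member.
\end{enumerate}
So they are submodular valuations. They lie between $\frac\Lambda2\min\{|S|,t\}$ and $\Lambda\min\{|S|,t\}$. Since $2\max\{t/k,k/t\}\le D$, they are $D$-close to $f$.

Under $w_A$, the bundle $A$ is the unique best choice. Another member of $\mathcal S$ loses $1/(2m)$ in value and saves at most $1/(3m)$. A strict superset of a member has the same value and costs at least $1/m-1/(3m)$ more. Any other bundle loses at least $\Lambda2^{-m}$ in value.

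If $|\mathcal S|>q+1$, then some $A\in\mathcal S$ is neither queried nor allocated to her when she reports $w$. The run on $w_A$ is then identical and does not give her $A$, a contradiction. This proves the claim, and it follows that $|\mathcal F|+1\le q^6$.

\medskip
\noindent\textbf{Bounding the welfare}: The family $\mathcal F$ is independent of the agent's own set $B$. For a fixed $S$ we have $\E\,2^{|S\cap B|}=(1+1/n)^{|S|}\le2^{2|S|/n}$. By Jensen's inequality,
$$\E\max_{S\in\mathcal F\cup\{\emptyset\}}\bigl(|S\cap B|-2|S|/n\bigr)\ \le\ 6\log q .$$
Consider the sum of $f(S\cap B)$ over all agents, where $S$ is the agent's bundle. Bundles of medium size contribute at most $2m/n+6n\log q$ in expectation. Smaller bundles contribute at most $n\cdot2k/D\le2m/D$. There are at most $2m/(kD)$ larger bundles, and they contribute at most $2m/D$. The expected welfare is therefore at most
$$m+1+D\Bigl(\frac{4m}{D}+\frac{2m}{n}+6n\log q\Bigr)\ =\ O\bigl(m+D\sqrt{m\log q}\bigr),$$
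as required.\qed

\end{document}
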